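\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[square]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\renewcommand{\phi}{\varphi}
\renewcommand{\emptyset}{\varnothing}
\newcommand{\rimp}{\Rightarrow}
\newcommand{\riff}{\Leftrightarrow}
\newcommand{\op}[1]{\mathsf{#1}}
\newcommand{\Ob}{\mathit{Ob}}
\newcommand{\ob}{\op{ob}}
\newcommand{\truep}{\mathit{true}}
\newcommand{\falsep}{\mathit{false}}
\newcommand{\AX}{\mathrm{AX}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\LKD}{\mathcal{L}^{\scriptscriptstyle\mathrm{KD}}}
\newcommand{\SKD}{\Sigma^{\scriptscriptstyle\mathrm{KD}}}

\title{A Short Completeness Proof for Single-Agent\\
Deductive Algorithmic Knowledge}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
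In Pucella's logic of deductive algorithmic knowledge, an agent knows a fact explicitly when it can be derived from her observations in her deductive system. The main theorem about this logic says that, for a single agent, the rules of any deductive system $D$ translate into a sound and complete axiomatization of the structures whose deductive system contains $D$. After fixing two syntactic conventions that the statement needs, we prove it in about a page, using no maximal consistent sets, no canonical model, and no earlier completeness theorem. A normal form reduces the problem to clauses, and each clause is settled by inspecting one structure. The same construction, combined with a selection of states, shows that single-agent satisfiability over arbitrary deductive systems is NP-complete. We also show by example that the main theorem does not extend to two agents, and that the NP upper bound for a fixed deductive system requires stronger hypotheses than were originally stated.
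\end{abstract}

\section{Introduction}

Possible-worlds semantics credits an agent with every consequence of what she knows, however hard that consequence is to find. It therefore describes \emph{implicit} knowledge. The \emph{explicit} knowledge on which she can act calls for a separate account \citep{levesque}. In the account of \citet{hmv}, explicit knowledge is what an algorithm reports. In that of \citet{konolige}, it is what a set of inference rules produces from some initial facts.

\citet{pucella} brought these ideas together in the logic of \emph{deductive algorithmic knowledge}, which we recall in Sections~\ref{s:systems} and~\ref{s:logic}. The logic has an operator $K$ for implicit knowledge, an operator $X$ for derivability from the agent's observations, and formulas $\Ob(p)$ recording those observations. His main theorem turns each rule of a deductive system $D$ into an axiom about $X$. Together with a fixed stock of general axioms, these prove exactly the formulas that are valid for a single agent who has at least the rules of $D$.

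The original proof, which is the only one we know of, builds a canonical model. It extends consistent sets to maximal ones, studies an accessibility relation on those sets, constructs a special maximal set containing only finitely many observations, and proves a truth lemma. It then revisits the construction to accommodate $D$.

In this paper, we give a proof that has none of these stages. Every formula $K\phi$ is provably equivalent to a conjunction of clauses
\[\gamma\rimp(\theta_1\lor\dots\lor\theta_m),\]
where each $\theta_j$ and each conjunct of $\gamma$ has the form $\Ob(p)$, $X\psi$, or $K\alpha$ with $\alpha$ propositional. From $\gamma$ we read off a structure in which the agent observes, derives, and knows as little as $\gamma$ allows. If the clause is valid, some $\theta_j$ holds in this structure. It can hold there only because of a listed observation, a deduction, or a tautology, and each of these is at once a proof of $\gamma\rimp\theta_j$. Section~\ref{s:axioms} states the results, together with two conventions on the translation of rules into axioms. There is no restriction on $D$.

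The ingredients have a long history. Normal forms were used to prove completeness of S5 by \citet{wajsberg} and \citet{carnap}; \citet{hc} give a textbook account. Our Lemma~\ref{l:flat} is that reduction with $X$ and $\Ob$ carried along. Testing a disjunction in a least model is familiar from Horn logic \citep{mckinsey,vek}, and Konolige's attachment lemma is a version of it for deductive belief. Representing minimal knowledge by the set of all compatible truth assignments follows \citet{hm}. From Pucella's proof we retain two devices: adding premise-free rules to $D$, and replaying a deduction with the rule axioms. What we add is the observation that these tools make the canonical model unnecessary. \citet{hp} also give a very short completeness proof for algorithmic knowledge, but in a setting without implicit knowledge, observations, or deduction rules.

In Section~\ref{s:decision}, we reuse the construction, along with the selection argument of \citet{ladner}, to prove that single-agent satisfiability over arbitrary deductive systems is NP-complete. The original translations to and from S5 are not needed. For a fixed deductive system, we show that the upper bound fails as originally stated, and we prove it under stronger hypotheses. In Section~\ref{s:multi}, we show that the main theorem fails for two agents. All proofs appear in the appendices, and that of the main theorem depends only on Sections~\ref{s:systems}--\ref{s:axioms}.

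\section{Deductive Systems}\label{s:systems}

The definitions in this section and the next follow \citet{pucella}. Terms are built from variables and the operation symbols of a finite signature. A term without variables is \emph{ground}. A \emph{deductive system} $D$ is any set, possibly infinite, of rules $t_1,\dots,t_k\triangleright t$ between terms, where $k\ge0$. A \emph{ground instance} of a term or rule results from substituting ground terms for its variables.

A set $C$ of ground terms is \emph{closed under $D$} if it contains the conclusion of a ground instance of a rule of $D$ whenever it contains the premises. We write $\Gamma\vdash_D t$ if $t$ lies in the least set that is closed under $D$ and contains all ground instances of members of $\Gamma$. Equivalently, $t$ can be reached from those instances by finitely many rule applications. Except in Example~\ref{x:fixed}, our sets $\Gamma$ consist of ground terms.

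\section{Deductive Algorithmic Knowledge}\label{s:logic}

Fix a finite signature $\Sigma$. Its ground terms form the set $T^g_\Sigma$ of \emph{primitive propositions} $p,q,\dots$. The formulas of $\LKD(\Sigma)$ are given by
\[\phi::=p\mid\truep\mid\falsep\mid\Ob(p)\mid\neg\phi\mid\phi\land\phi\mid K\phi\mid X\phi,\]
with $\lor$, $\rimp$, and $\riff$ as abbreviations. The empty conjunction is $\truep$ and the empty disjunction is $\falsep$.

So that the agent can reason about formulas, her deductive system works over $\Sigma$ together with the new symbols
\[\SKD=\{\op{true},\op{false},\ob,\op{not},\op{and},\op{know},\op{xknow}\}.\]
The ground term $\phi^T$ is obtained from $\phi$ by writing these symbols for $\truep$, $\falsep$, $\Ob$, $\neg$, $\land$, $K$, and $X$, respectively. For instance, $(K\neg\Ob(p))^T=\op{know}(\op{not}(\ob(p)))$.

A \emph{structure} $M=(S,\pi,D)$ consists of a set $S$ of states, a truth assignment $\pi(s)$ to the primitive propositions for each $s\in S$, and a deductive system $D$ over $\Sigma\cup\SKD$. A state is a pair $(e,O)$, where $e$ is arbitrary and $O$ is a finite set of primitive propositions, the agent's \emph{observations}. We write $s\sim s'$ when $s$ and $s'$ have the same observations, and we put $\ob(O)=\{\ob(p)\mid p\in O\}$. Primitive propositions are interpreted by $\pi$, the Boolean constants and connectives have their usual meaning, and for $s=(e,O)$:
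\begin{itemize}
\item[] $(M,s)\models\Ob(p)$ iff $p\in O$;
\item[] $(M,s)\models K\phi$ iff $(M,s')\models\phi$ for every $s'\sim s$;
\item[] $(M,s)\models X\phi$ iff $\ob(O)\vdash_D\phi^T$.
\end{itemize}
The argument of $X$ is never evaluated, so by a \emph{subformula} we always mean one that is not inside the argument of an $X$ or an $\Ob$.

We write $\cM(\Sigma)$ for the class of all structures, $\cM_D(\Sigma)$ for those whose deductive system is $D$, and $\cM_{D\subseteq}(\Sigma)$ for those whose deductive system contains $D$. A formula is \emph{valid} in a class if it holds at all states of all its structures, and \emph{satisfiable} in the class if its negation is not valid there.

\section{Axiomatizations}\label{s:axioms}

The system $\AX$ has the following axioms and rules.
\begin{center}
\begin{tabular}{ll@{\qquad}ll}
Taut. & Instances of tautologies & K4. & $K\phi\rimp KK\phi$\\
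MP. & From $\phi$ and $\phi\rimp\psi$ infer $\psi$ & K5. & $\neg K\phi\rimp K\neg K\phi$\\
K1. & $(K\phi\land K(\phi\rimp\psi))\rimp K\psi$ & X1. & $X\phi\rimp KX\phi$\\
K2. & From $\phi$ infer $K\phi$ & X2. & $\Ob(p)\rimp X\Ob(p)$\\
K3. & $K\phi\rimp\phi$ & X3. & $\Ob(p)\rimp K\Ob(p)$
\end{tabular}
\end{center}

To express deduction rules as axioms, we translate terms back into the logic. Given a ground term $t$, form $t^R$ by replacing the symbols of $\SKD$ with the corresponding operators, working down from the root. The translation stops at, and leaves unchanged, any subterm that has its head in $\Sigma$ or has the form $\ob(u)$ with $u\notin T^g_\Sigma$. The set $\AX^D$ contains the axiom
\[(Xt_1^R\land\dots\land Xt_k^R)\rimp Xt^R\]
for each ground instance $t_1,\dots,t_k\triangleright t$ of a rule of $D$.

These are Pucella's axioms. They need two conventions if they are to work for every $D$. First, we have made $\truep$ and $\falsep$ constants, whereas he introduces them as abbreviations. Second, a subterm $u$ left unchanged by the translation, such as $f(\op{not}(p))$ with $f\in\Sigma$, need not be a primitive proposition. We admit such terms inside the argument of $X$, as unanalyzed symbols with $u^T=u$.\footnote{If $\truep$ abbreviates a tautology $\tau$, the rule $\triangleright\,\op{true}$ yields the axiom $X\tau$, which is unsound because $\tau^T$ need not be derivable. Only soundness is affected: our completeness argument applies unchanged with the abbreviations. As for the second convention, suppose we discarded the axioms that mention terms such as $u=f(\op{not}(p))$. The system $D=\{\triangleright\,u,\ u\triangleright q\}$ would then contribute no axioms, although $Xq$ is valid in $\cM_{D\subseteq}(\Sigma)$ and not in $\cM(\Sigma)$.}
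The two translations now undo each other symbol by symbol:
\begin{equation}\label{e:inverse}
(\psi^T)^R=\psi\qquad\text{and}\qquad(t^R)^T=t
\end{equation}
for every argument $\psi$ of $X$ and every ground term $t$.

The next three theorems are Pucella's, and they keep his numbering. The first is the case $D=\emptyset$ of the second, which is the main theorem.

\begin{theorem}\label{t:general}
A formula of $\LKD(\Sigma)$ is provable in $\AX$ if and only if it is valid in $\cM(\Sigma)$.
\end{theorem}

\begin{theorem}\label{t:main}
For every deductive system $D$, a formula of $\LKD(\Sigma)$ is provable in $\AX+\AX^D$ if and only if it is valid in $\cM_{D\subseteq}(\Sigma)$.
\end{theorem}
\begin{proof}
See Appendix~\ref{a:axioms}.
\end{proof}

The structures used in the proof add only finitely many premise-free ground rules to $D$. Their deductive systems are therefore finite if $D$ is finite, and decidable if $D$ is decidable.

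Adding rules can only increase explicit knowledge. For formulas that use $X$ positively, this lets us pass from $\cM_{D\subseteq}(\Sigma)$ to $\cM_D(\Sigma)$.

\begin{theorem}\label{t:positive}
Suppose that every occurrence of a subformula $X\psi$ in $\phi$ lies under an even number of negations. Then $\phi$ is provable in $\AX+\AX^D$ if and only if it is valid in $\cM_D(\Sigma)$.
\end{theorem}
\begin{proof}
See Appendix~\ref{a:axioms}.
\end{proof}

\section{Decision Procedures}\label{s:decision}

Let $|\phi|$ denote the number of symbols in $\phi$, and measure the size of terms in the same way. The completeness proof gives the agent only those observations and extra rules that a formula mentions. Doing the same to a satisfying structure, and deleting unneeded states, produces a short certificate of satisfiability. This yields Pucella's Theorem~5.1.

\begin{theorem}\label{t:np}
Satisfiability of $\LKD(\Sigma)$ formulas in $\cM(\Sigma)$ is NP-complete.
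\end{theorem}
\begin{proof}
See Appendix~\ref{a:decision}.
\end{proof}

When the deductive system is fixed, we can still delete states, but we can no longer trade observations for rules.

\begin{theorem}\label{t:fixed}
Suppose that $T^g_\Sigma$ is infinite, and let $D$ be a deductive system.
\begin{enumerate}
\item Satisfiability in $\cM_D(\Sigma)$ is NP-hard.
\item Suppose also that $\Gamma\vdash_D t$ is decidable in polynomial time for finite ground $\Gamma$, and let $P$ be a polynomial with nonnegative integer coefficients. It is NP-complete to decide whether $\phi$ is satisfiable in a structure of $\cM_D(\Sigma)$ whose observations have total size at most $P(|\phi|)$ at each state.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{a:decision}.
\end{proof}

Part~1 is Pucella's Theorem~5.2, with its tacit assumption of infinitely many primitive propositions made explicit. Part~2 is weaker than his Theorem~5.3, which bounds only the \emph{number} of observations and asks only that $\vdash_D$ be in NP. That statement is false.

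\begin{example}\label{x:fixed}
Let $\Sigma$ have constants $\op{z},\op{b}$ and unary symbols $\op{f},\op{h}$, and write $\bar k$ for $\op{f}^k(\op{z})$. Let $D$ consist of the rules
\[\begin{array}{ll}
\ob(\bar k)\triangleright\op{h}(\bar m) & \text{if Turing machine $m$ halts on empty input within $k$ steps,}\\[2pt]
\ob(\op{f}^k(\op{b}))\triangleright x & \text{for all $k\ge0$, where $x$ is a variable.}
\end{array}\]
If a member of $\Gamma$ has an instance of the form $\ob(\op{f}^k(\op{b}))$, then $\Gamma$ derives every ground term. This is so, in particular, if a nonground member of $\Gamma$ has an instance $\ob(\bar k)$. Otherwise, $\Gamma$ derives just the instances of its members and the terms $\op{h}(\bar m)$ such that machine $m$ halts within $k$ steps for some $\ob(\bar k)\in\Gamma$. Since $k$ is written in unary, $\vdash_D$ is decidable in polynomial time, even for nonground $\Gamma$. Yet $X\op{h}(\bar m)\land\neg X\op{b}$ is satisfiable in $\cM_D(\Sigma)$ with at most one observation per state if and only if machine $m$ halts. This satisfiability problem is thus undecidable.

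Nor can we assume merely that $\vdash_D$ is in NP, unless $\mathrm{NP}=\mathrm{coNP}$. Encode each propositional formula $F$ in binary as a term $u_F\in T^g_\Sigma$, and take instead the rules $\triangleright\,u_F$ for all satisfiable $F$. Derivability is then in NP, while $\neg Xu_F$ holds at a state, whatever its observations, exactly when $F$ is unsatisfiable.\qed
\end{example}

\section{Reasoning about Multiple Agents}\label{s:multi}

With $n$ agents, a state has the form $(e,O_1,\dots,O_n)$, and each agent has her own deductive system. The operators $K_i$, $X_i$, and $\Ob_i$ are interpreted as before, using $O_i$, the system of agent $i$, and indexed constructors such as $\ob_i$. Pucella's Theorem~6.3 asserts that a copy of $\AX+\AX^{D_i}$ for each agent $i$ is complete for the structures in which each agent $i$ has at least the rules $D_i$. This already fails for two agents.

\begin{example}
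Let $q$ be a primitive proposition, let $D_1$ have the single rule $\ob_1(x)\triangleright q$, and let $D_2=\emptyset$. Consider
\[\chi\;=\;(\neg X_1q\land K_1q)\rimp K_2(X_1q\lor q).\]
If the system of agent~1 contains $D_1$, then $O_1=\emptyset$ at every state where $X_1q$ fails, so agent~1 cannot tell these states apart. If $K_1q$ holds at one of them, then $q$ holds at all of them, and $X_1q\lor q$ holds everywhere. Hence $\chi$ is valid in the class in question.

Now take an ordinary Kripke structure with two worlds $w$ and $w'$, which agent~1 distinguishes and agent~2 does not. Make $q$ true only at $w$, and declare all formulas $X_i\psi$ and $\Ob_i(p)$ false at both worlds. The axioms for $K_i$ hold because both relations are equivalence relations. Axioms X1--X3 and the rule axioms hold because their antecedents are false. Rules MP and K2 preserve truth throughout the structure. But $\chi$ fails at $w$, so it is not provable.\qed
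\end{example}

The example does not bear on Pucella's multiagent results for unconstrained deductive systems (his Theorems~6.2 and~6.4), and we do not reprove those.

\section{Conclusion}

For a single agent, the introspection axioms reduce every question of validity to a question about clauses, and each clause can be tested in one explicitly described structure. This is all that completeness requires. With several agents, the rules can force different states to carry the same observations, which produces validities that the rule axioms miss. We leave open how to axiomatize them.

\appendix

\section{Proofs for Section~\ref{s:axioms}}\label{a:axioms}

A formula is \emph{objective} if it is a Boolean combination of primitive propositions. It is \emph{basic} if it has the form $\Ob(p)$, $X\psi$, or $K\alpha$ with $\alpha$ objective. It is \emph{flat} if it is a Boolean combination of basic formulas. Boolean combinations may use $\truep$ and $\falsep$.

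We use Taut and MP without comment. We also use the following derived rule, for $k\ge0$:
\begin{equation}\tag{N}
\text{from}\quad(\psi_1\land\dots\land\psi_k)\rimp\psi\quad\text{infer}\quad(K\psi_1\land\dots\land K\psi_k)\rimp K\psi.
\end{equation}
To derive it, apply K2 to $\psi_1\rimp(\dots\rimp(\psi_k\rimp\psi))$ and then use K1 $k$ times.

\begin{lemma}\label{l:flat}
Every formula $K\phi$ is provably equivalent in $\AX$ to a flat formula.
\end{lemma}
\begin{proof}
First, $\delta\rimp K\delta$ is provable for every flat $\delta$. For basic $\delta$, this is X3, X1, or K4. It is trivial for $\falsep$, and (N) handles $\truep$ and conjunctions. For negations, suppose that $\delta\rimp K\delta$ is provable. Then so is each step of
\[\neg\delta\;\rimp\;\neg K\delta\;\rimp\;K\neg K\delta\;\rimp\;K\neg\delta,\]
by K3, K5, and (N), respectively.

It follows that, for flat $\delta$, we can prove
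\begin{equation}\label{e:pull}
K(\delta\lor\alpha)\riff(\delta\lor K\alpha).
\end{equation}
From left to right, $\neg\delta$ gives $K\neg\delta$, which together with $K(\delta\lor\alpha)$ gives $K\alpha$ by (N). From right to left, $\delta$ gives $K\delta$, and either of $K\delta$ and $K\alpha$ gives $K(\delta\lor\alpha)$ by (N).

Now argue by induction on the length of $\phi$. The formula $\phi$ is a Boolean combination of formulas $p$, $\Ob(p)$, $X\psi$, and $K\psi$, and each such $K\psi$ has a flat equivalent by the induction hypothesis. Passing to conjunctive normal form, we find that $\phi$ is provably equivalent to some $\bigwedge_j(\delta_j\lor\alpha_j)$ with $\delta_j$ flat and $\alpha_j$ objective. By (N), $K\phi$ is provably equivalent to $\bigwedge_jK(\delta_j\lor\alpha_j)$, and hence by~\eqref{e:pull} to the flat formula $\bigwedge_j(\delta_j\lor K\alpha_j)$.
\end{proof}

\noindent\textbf{Theorem~\ref{t:main}.} \emph{For every deductive system $D$, a formula of $\LKD(\Sigma)$ is provable in $\AX+\AX^D$ if and only if it is valid in $\cM_{D\subseteq}(\Sigma)$.}

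\begin{proof}
We begin with soundness. Taut and MP are sound, and so are K1--K5, since $\sim$ is an equivalence relation. X1 and X3 hold because the truth of $X\psi$ and $\Ob(p)$ at a state depends only on its observations. X2 holds because $\ob(O)$ derives each of its members. By~\eqref{e:inverse}, $Xt^R$ holds at a state exactly when $t$ is derivable there. So $\AX^D$ says that the derivable terms are closed under $D$, which is true throughout $\cM_{D\subseteq}(\Sigma)$.

For completeness, write $\vdash$ for provability in $\AX+\AX^D$, and let $\phi$ be valid in $\cM_{D\subseteq}(\Sigma)$. Then $K\phi$ is valid too. By Lemma~\ref{l:flat} and conjunctive normal form, $K\phi$ is provably equivalent in $\AX$ to a conjunction of clauses
\[\gamma\rimp(\theta_1\lor\dots\lor\theta_m),\]
where $\gamma$ is a conjunction of basic formulas and each $\theta_j$ is basic. These clauses are valid, since $\AX$ is sound. It suffices to prove each of them, for then $\vdash K\phi$, and K3 gives $\vdash\phi$.

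Fix one such clause. Let $\beta$ be the conjunction of all $\alpha$ such that $K\alpha$ is a conjunct of $\gamma$. By (N), $\vdash\gamma\rimp K\beta$. If no truth assignment satisfies $\beta$, then K3 gives $\vdash\neg\gamma$, and the clause is proved. Otherwise, put
\begin{equation}\label{e:least}
\begin{aligned}
O_\gamma&=\{p\mid\Ob(p)\text{ is a conjunct of }\gamma\},\\
D_\gamma&=D\cup\{\triangleright\,\psi^T\mid X\psi\text{ is a conjunct of }\gamma\}.
\end{aligned}
\end{equation}
Consider the structure with deductive system $D_\gamma$ that has one state $(v,O_\gamma)$ for each truth assignment $v$ satisfying $\beta$, where $\pi((v,O_\gamma))=v$. It belongs to $\cM_{D\subseteq}(\Sigma)$, it has at least one state, and by construction every conjunct of $\gamma$ holds at every state. As the clause is valid, some $\theta_j$ holds at some state. We show that $\vdash\gamma\rimp\theta_j$, which proves the clause.
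\begin{itemize}
\item If $\theta_j$ is $\Ob(p)$, then $p\in O_\gamma$, so $\theta_j$ is a conjunct of $\gamma$.
\item If $\theta_j$ is $K\alpha$, then $\alpha$ holds at all states, since they have the same observations. Thus $\beta\rimp\alpha$ is a tautology. By (N), $\vdash K\beta\rimp K\alpha$, and so $\vdash\gamma\rimp K\alpha$.
\item If $\theta_j$ is $X\psi$, then $\ob(O_\gamma)\vdash_{D_\gamma}\psi^T$. Let $C$ be the set of ground terms $t$ with $\vdash\gamma\rimp Xt^R$. It contains $\ob(O_\gamma)$ by X2, it contains the conclusions of the rules added in~\eqref{e:least} by~\eqref{e:inverse}, and it is closed under $D$ by $\AX^D$. Hence $\psi^T\in C$, that is, $\vdash\gamma\rimp X\psi$.\qedhere
\end{itemize}
\end{proof}

Theorem~\ref{t:general} follows, because $\AX^\emptyset$ is empty and $\cM_{\emptyset\subseteq}(\Sigma)=\cM(\Sigma)$.

\begin{proof}[Proof of Theorem~\ref{t:positive}]
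Enlarging the deductive system of a structure leaves $\pi$, $\sim$, and the observations unchanged, and it keeps every true formula $X\psi$ true. Conjunction and $K$ are monotone in the truth values of their arguments, and negation is antitone. So if all subformulas $X\psi$ occur under an even number of negations, the enlargement preserves the truth of $\phi$. Every structure in $\cM_{D\subseteq}(\Sigma)$ is such an enlargement of one in its subclass $\cM_D(\Sigma)$. Therefore $\phi$ is valid in one class exactly when it is valid in the other, and Theorem~\ref{t:main} applies.
\end{proof}

\section{Proofs for Section~\ref{s:decision}}\label{a:decision}

The selection argument of \citet{ladner} applies directly to our structures.

\begin{lemma}\label{l:select}
If $(M,s)\models\phi$, then $\phi$ holds at $s$ in the restriction of $M$ to some set of at most $|\phi|$ states, all having the same observations as $s$.
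\end{lemma}
\begin{proof}
Keep $s$ and, for each subformula $K\psi$ of $\phi$ that fails at $s$, one state $s'\sim s$ at which $\psi$ fails. By induction, every subformula of $\phi$ retains its truth value at every remaining state. Only the case $K\psi$ needs comment. In $M$, this formula has the same value at all the remaining states. If that value is true, then $\psi$ holds at all of them. If it is false, then we have kept a state at which $\psi$ fails.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:np}]
Suppose that $\phi$ holds at a state $s$ of $(S,\pi,D')$. By Lemma~\ref{l:select}, we may assume that there are at most $|\phi|$ states, all with the same observations $O$. Let $\gamma$ be the conjunction of the subformulas $\Ob(p)$ and $X\psi$ of $\phi$ that hold at $s$. Replace $O$ and $D'$ by the $O_\gamma$ and $D_\gamma$ of~\eqref{e:least}, formed with $D=\emptyset$. The conjuncts of $\gamma$ remain true. The derivable terms are now just the members of $\ob(O_\gamma)$ and the conclusions of the rules of $D_\gamma$, all of which were derivable before. Since also $O_\gamma\subseteq O$, no false formula $\Ob(p)$ or $X\psi$ becomes true. The states are still mutually indistinguishable, so $\phi$ still holds.

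To decide satisfiability, we may therefore guess $\gamma$ and at most $|\phi|$ truth assignments to the primitive propositions in $\phi$. We then evaluate the subformulas of $\phi$ at all states, shortest first. The derivable terms form an explicit list, so this takes polynomial time.

For hardness, take a propositional formula in variables $x_1,\dots,x_k$, and replace $x_j$ by $X(\neg^j\truep)$, where $\neg^j$ stands for $j$ negations. Any state satisfying the result gives a satisfying assignment. Conversely, any assignment is realized by a one-state structure with no observations and with a rule $\triangleright\,(\neg^j\truep)^T$ for each true $x_j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:fixed}]
Since $T^g_\Sigma$ is infinite, $\Sigma$ has a constant $c$ and a symbol $f$ of positive arity. The terms $p_0=c$ and $p_{j+1}=f(p_j,c,\dots,c)$ are distinct, and their size is linear in $j$. A Boolean combination of them is propositionally satisfiable exactly when it is satisfiable in $\cM_D(\Sigma)$, and then one state with no observations suffices. This gives hardness in both parts.

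For the upper bound in part~2, Lemma~\ref{l:select} shows that it is enough to guess a set $O$ of total size at most $P(|\phi|)$, together with at most $|\phi|$ truth assignments to the primitive propositions in $\phi$. We evaluate $\phi$ as before, using the polynomial-time algorithm for $\vdash_D$ on each subformula $X\psi$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Carnap(1946)]{carnap}
Carnap, R. (1946). Modalities and quantification. \emph{Journal of Symbolic Logic} 11, 33--64.

\bibitem[Halpern and Moses(1985)]{hm}
Halpern, J.~Y. and Y.~Moses (1985). Towards a theory of knowledge and ignorance: Preliminary report. In \emph{Logics and Models of Concurrent Systems}, pp.~459--476. Springer.

\bibitem[Halpern, Moses, and Vardi(1994)]{hmv}
Halpern, J.~Y., Y.~Moses, and M.~Y. Vardi (1994). Algorithmic knowledge. In \emph{Proc.\ 5th Conference on Theoretical Aspects of Reasoning about Knowledge}, pp.~255--266.

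\bibitem[Halpern and Pucella(2007)]{hp}
Halpern, J.~Y. and R.~Pucella (2007). Dealing with logical omniscience: Expressiveness and pragmatics. arXiv:cs/0702011.

\bibitem[Hughes and Cresswell(1996)]{hc}
Hughes, G.~E. and M.~J. Cresswell (1996). \emph{A New Introduction to Modal Logic}. Routledge.

\bibitem[Konolige(1986)]{konolige}
Konolige, K. (1986). \emph{A Deduction Model of Belief}. Morgan Kaufmann.

\bibitem[Ladner(1977)]{ladner}
Ladner, R.~E. (1977). The computational complexity of provability in systems of modal propositional logic. \emph{SIAM Journal on Computing} 6, 467--480.

\bibitem[Levesque(1984)]{levesque}
Levesque, H.~J. (1984). A logic of implicit and explicit belief. In \emph{Proc.\ AAAI-84}, pp.~198--202.

\bibitem[McKinsey(1943)]{mckinsey}
McKinsey, J.~C.~C. (1943). The decision problem for some classes of sentences without quantifiers. \emph{Journal of Symbolic Logic} 8, 61--76.

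\bibitem[Pucella(2006)]{pucella}
Pucella, R. (2006). Deductive algorithmic knowledge. \emph{Journal of Logic and Computation} 16, 287--309. Theorem numbers refer to arXiv:cs/0405038, first posted in 2004.

\bibitem[van Emden and Kowalski(1976)]{vek}
van Emden, M.~H. and R.~A. Kowalski (1976). The semantics of predicate logic as a programming language. \emph{Journal of the ACM} 23, 733--742.

\bibitem[Wajsberg(1933)]{wajsberg}
Wajsberg, M. (1933). Ein erweiterter Klassenkalk\"ul. \emph{Monatshefte f\"ur Mathematik und Physik} 40, 113--126.

\end{thebibliography}

\end{document}
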